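\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\worth}{\mathrm{worth}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DUAL}{\mathrm{DUAL}}

\title{LP-Duality and the Limits of Min-Max Fairness in the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani (2023) gave linear programs that find fair core imputations for the bipartite $b$-matching game and the max-flow game, provided the search is confined to imputations arising from optimal dual solutions. We ask how much min-max fairness is lost by this restriction, and how much of the loss an efficient algorithm could recover. We prove:
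\begin{enumerate}
\item For the bipartite $b$-matching game (edges may be matched repeatedly) with capacities at most $B\ge 2$, the min-max LP approximates the optimum over the {\em whole} core with worst-case ratio exactly
\[ \rho(B)=\max\{k+1,\ B/k\}, \qquad \text{where } k=\lfloor\sqrt{B+1}\rfloor . \]
\item Unless P $=$ NP, no polynomial time algorithm achieves a ratio smaller than $\rho(B)$ on all instances. Here $B$ is part of the input; in the hard instances it has the form $d(d+1)$ and is polynomial in the number of agents.
\item For the max-flow game with $n$ agents, ratio $n$ is trivial, and ratio $n^{1-\epsilon}$ is NP-hard to achieve for every fixed $\epsilon>0$, even if all capacities are 1 or 2.
\end{enumerate}
For both games, the minimum spread over the core cannot be approximated within any factor in polynomial time, unless P $=$ NP.
\end{abstract}

\section{Introduction}
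\label{sec.intro}

A core imputation protects every sub-coalition, yet it may hand almost the entire profit to one agent. Vazirani \cite{Vaz23} therefore proposed choosing a {\em min-max fair}, {\em max-min fair} or {\em equitable} core imputation, and gave linear programs for all three. These programs range over the {\em dual imputations}, namely those obtained from optimal solutions to the dual LP. In the assignment game this is the whole core \cite{SS71}. In the bipartite $b$-matching game and the max-flow game it may be a proper subset, and finding an exactly min-max fair imputation in the whole core is NP-hard \cite{GGSV24,GTV25}.

Hardness of the exact problem leaves two questions open:
\begin{quote}
{\em How much fairer than the dual can the core be? Can an efficient algorithm close any part of this gap?}
\end{quote}
Section \ref{sec.results} gives our answers and Section \ref{sec.ideas} describes the ideas behind them.

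\subsection{How Far the Dual Can Be Improved Upon}
\label{sec.results}

We measure an imputation by its largest profit and compare this with the least possible value over the core. For an integer $B\ge2$, define
\begin{equation}
\label{eq.rho}
\rho(B):=\max\left\{k+1,\ \frac{B}{k}\right\}, \qquad \text{where } k=\lfloor\sqrt{B+1}\rfloor .
\end{equation}
This function satisfies $\sqrt{B+1}<\rho(B)\le 1+\sqrt{B+1}$, and $\rho(d(d+1))=d+1$ for every integer $d\ge1$.

{\bf The exact ratio of the dual:}
Over bipartite $b$-matching games with capacities at most $B$, the worst-case ratio of the min-max LP of \cite{Vaz23} is exactly $\rho(B)$; see Theorem \ref{thm.ratio}. The guarantee does not depend on the weights or on the number of agents.

{\bf A matching lower bound for all efficient algorithms:}
We construct games, with $B=d(d+1)$, in which one of two things happens. Either paying 1 to every agent is a core imputation, or every core imputation pays $\rho(B)$ to one particular agent. Telling these cases apart is strongly NP-hard; see Theorem \ref{thm.hard}. So the guarantee $\rho(B)$ cannot be lowered across the board, even by an additive constant, unless P $=$ NP. In this reduction $B$ grows polynomially with the instance, and we make no hardness claim for fixed $B$. The construction also rules out any approximation of the minimum spread, and even exponential approximations of the max-min value; see Corollary \ref{cor.other}.

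{\bf The max-flow game:}
If all capacities are equal, the dual gives the whole core \cite{KZ82b,DIN99} and the LPs of \cite{Vaz23} are exact. We show that as soon as capacities 1 and 2 are both allowed, it is NP-hard to achieve ratio $n^{1-\epsilon}$, although every core imputation achieves ratio $n$; see Theorem \ref{thm.flow}.

\subsection{The Ideas Behind the Proofs}
\label{sec.ideas}

The upper bound uses a maximum weight $b$-matching whose support is a forest. An agent with few neighbors in this forest cannot earn much under any optimal dual, because those neighbors and the agent could generate that amount on their own. An agent with many neighbors can free a unit of capacity by dismissing any one of many branches of the forest. Under a core imputation some branch is cheap to dismiss, and this bounds the dual price of the agent's capacity. The two estimates meet at degree about $\sqrt B$.

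For the lower bounds, it is not enough to hide a sub-coalition that blocks one given imputation, as in a hardness proof for core membership. We must block every imputation that is fairer than the dual. We therefore hide a {\em partition} of a gadget into two sub-coalitions. The total profit of the gadget is fixed, so when the two core constraints are added, its internal profits cancel. What remains is a bound on the profit of an agent outside the gadget, valid throughout the core.

{\bf Organization of the paper:} Section \ref{sec.related} reviews earlier work and Section \ref{sec.prelim} sets up the games. Section \ref{sec.ratio} determines the ratio of the dual for the $b$-matching game, and Section \ref{sec.hard} proves the matching hardness result. Section \ref{sec.flow} treats the max-flow game. Section \ref{sec.discussion} lists open questions.

\section{Related Works}
\label{sec.related}

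Shapley and Shubik \cite{SS71} identified the core of the assignment game with the set of optimal duals. Owen \cite{Owe75} showed that optimal duals give core imputations in all linear production games, and the set of dual imputations is often called the {\em Owen set}. For the bipartite $b$-matching game, also known as the transportation game, its relation to the core was studied by S\'anchez-Soriano et al.\ \cite{SLG01} and Vazirani \cite{Vaz23}. The max-flow game is due to Kalai and Zemel \cite{KZ82a}. Samet and Zemel \cite{SZ84} and Mass\'o and Neme \cite{MN14} studied the convergence of the core to the set of dual imputations as the agents are replicated. We compare the two sets in a fixed game.

Core membership was proved co-NP-hard by Fang et al.\ \cite{FZCD02} for flow games, and by Bir\'o et al.\ \cite{BKPW18} for $b$-matching games in which an edge can be matched only once.

The works closest to ours are \cite{GGSV24} and \cite{GTV25}. Gangam, Garg, Shahkar and Vazirani \cite{GGSV24} proved that finding an exactly min-max or max-min fair core imputation of the max-flow game is NP-hard. They also gave efficient algorithms for the leximin and leximax imputations in the Owen set of both our games. A leximax imputation is min-max fair, so our Theorem \ref{thm.ratio} applies to their leximax imputation for the $b$-matching game as well.

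Gangam, Taherijam and Vazirani \cite{GTV25} proved the corresponding hardness of the exact problems for the $b$-matching game. Their reduction starts from knapsack, and so relies on large numbers; it asks whether equal division lies in the core. Our Lemma \ref{lem.no} shares two ideas with their proof: using equal division as the candidate imputation, and choosing weights so that a blocking sub-coalition has to saturate certain of its members. They also characterized the core on stars, and the core imputation in our Example \ref{ex.star} can be read off from their characterization.

We know of no earlier non-trivial approximation guarantee, or hardness of approximation result, for min-max fairness over the whole core of either game.

\section{Definitions and Preliminary Facts}
\label{sec.prelim}

A game has a set $N$ of $n$ agents and a value $\worth(S)\ge0$ for each $S\subseteq N$; we assume $\worth(N)>0$. We write $p(S)$ for $\sum_{i\in S}p_i$.

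\begin{definition}
An {\em imputation} is a vector $p\in\mathbb R_+^N$ with $p(N)=\worth(N)$. It is in the {\em core} if $p(S)\ge\worth(S)$ for all $S\subseteq N$.
\end{definition}

\subsection{The Two Games}

The {\em bipartite $b$-matching game} is given by a bipartite graph $G=(U,V,E)$, positive rational edge weights $w$, and positive integer vertex capacities $b$. The agents are $N=U\cup V$. For $x\in\mathbb Z_+^E$, the {\em load} of vertex $i$ is $x(i)=\sum_{e\ni i}x_e$. We call $x$ a {\em $b$-matching} if $x(i)\le b_i$ for all $i$, and say that it {\em saturates} $i$ if $x(i)=b_i$. Its weight is $w(x)=\sum_e w_ex_e$. The worth of $S$ is the maximum weight of a $b$-matching in the subgraph induced on $S$. An agent is {\em essential} if every maximum weight $b$-matching of $G$ saturates it.

By total unimodularity, $\worth(N)$ is the optimal value of the dual LP
\begin{equation}
\label{eq.dual}
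\min\ \sum_{i\in N}b_iy_i \qquad \text{s.t.}\quad y_i+y_j\ge w_{ij}\ \ \forall (i,j)\in E,\qquad y\ge0 .
\end{equation}
An optimal solution $y$ gives the {\em dual imputation} $p_i=b_iy_i$. We will use the following standard facts; see \cite{Sch03}.

\begin{fact}
\label{fact.cs}
A $b$-matching $x$ and a feasible solution $y$ to LP (\ref{eq.dual}) are both optimal if and only if $y_i+y_j=w_{ij}$ whenever $x_{ij}>0$, and $y_i=0$ whenever $x(i)<b_i$.
\end{fact}

\begin{fact}
\label{fact.forest}
Some maximum weight $b$-matching has a forest as its support. (Any optimal vertex of the LP-relaxation will do.)
\end{fact}

\begin{fact}
\label{fact.potential}
In a digraph with arc lengths $\ell$, there is a vector $\pi$ with $\pi_j-\pi_i\le\ell(i\to j)$ on all arcs if and only if no directed cycle has negative length.
\end{fact}

The {\em max-flow game} is given by a directed network with source $s$, sink $t$ and edge capacities. The agents are the edges, and the worth of $S$ is the maximum value of an $s$--$t$ flow that uses only edges of $S$. An edge is {\em essential} if every maximum flow saturates it. A {\em dual imputation} pays each edge its capacity times its length in a minimum fractional $s$--$t$ cut. In particular, paying each edge of a minimum cut its capacity is a dual imputation.

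\begin{fact}[see \cite{Vaz23}]
\label{fact.core}
In both games, every dual imputation lies in the core and pays only essential agents.
\end{fact}

\subsection{Measuring Fairness}

\begin{definition}
Let $\OPT$ be the minimum of $\max_i p_i$ over all core imputations $p$, and let $\DUAL$ be the same minimum over all dual imputations. An algorithm {\em achieves ratio $\gamma$} on an instance if it outputs a core imputation $p$ with $\max_ip_i\le\gamma\cdot\OPT$.
\end{definition}

Since $\OPT\ge\worth(N)/n$, every core imputation achieves ratio $n$. The min-max fair imputation of \cite[Section 9]{Vaz23} is one attaining $\DUAL$. For the $b$-matching game it is found by minimizing $\alpha$ over the optimal solutions $y$ to LP (\ref{eq.dual}), subject to $b_iy_i\le\alpha$ for all $i$.

As in \cite{Vaz23}, the other two criteria look at essential agents only. {\em Max-min fairness} maximizes the smallest profit of an essential agent. An {\em equitable} imputation minimizes the {\em spread}, which is the largest profit of an essential agent minus the smallest.

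\section{The Exact Ratio of the Dual in the $b$-Matching Game}
\label{sec.ratio}

\begin{theorem}
\label{thm.ratio}
Let $B\ge2$ be an integer. Every bipartite $b$-matching game with capacities at most $B$ satisfies $\DUAL\le\rho(B)\cdot\OPT$. For every such $B$, equality holds for some game on a star with unit weights.
\end{theorem}

Fix a maximum weight $b$-matching $x$ whose support is a forest. We regard this forest as having vertex set $N$, and let $\deg(i)$ be the degree of $i$ in it. Fix also a core imputation $p$. The first lemma handles agents of low degree and the second handles agents of high degree.

\begin{lemma}
\label{lem.low}
Every optimal dual solution $y$ satisfies $b_iy_i\le(\deg(i)+1)\cdot\max_j p_j$ for all $i\in N$.
\end{lemma}

\begin{proof}
We may assume $y_i>0$. By Fact \ref{fact.cs}, $i$ is saturated and $y_i\le w_{ij}$ on each forest edge at $i$. Let $S$ consist of $i$ and its neighbors in the forest. Then
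\[ b_iy_i=\sum_j x_{ij}y_i\le\sum_j x_{ij}w_{ij}\le\worth(S)\le p(S), \]
and $|S|=\deg(i)+1$.
\end{proof}

\begin{lemma}
\label{lem.high}
Some optimal dual solution $y$ satisfies $(\deg(i)-1)\cdot y_i\le p_i$ for all $i\in N$.
\end{lemma}

\begin{proof}
{\bf 1). Branches.} For each tree $C$ of the forest, $p(C)$ is at least the weight of $x$ on $C$. Summed over all trees, both sides give $\worth(N)$. Hence equality holds for each tree.

Let $i$ lie in tree $C$. A {\em branch at $i$} is the vertex set of a component of $C-i$; there are $\deg(i)$ of them. For a branch $T$, let $\omega(T)$ be the weight of $x$ on the edges having at least one end in $T$, and put $r(T)=\omega(T)-p(T)$. The sub-coalition $C\setminus T$ has worth at least $p(C)-\omega(T)$ and profit $p(C)-p(T)$, so $r(T)\ge0$. Moreover, the values $\omega(T)$ over the branches at $i$ add up to $p(C)$. Thus
\begin{equation}
\label{eq.branch}
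r(T)\ge0 \quad\text{and}\quad \sum_{T \text{ a branch at } i} r(T)=p_i .
\end{equation}

{\bf 2). A system of difference constraints.} Define
\[
\theta_i=\begin{cases}
0 & \text{if $i$ is not saturated by $x$},\\
p_i/(\deg(i)-1) & \text{if $i$ is saturated and $\deg(i)\ge2$},\\
\infty & \text{otherwise.}
\end{cases}
\]
By Fact \ref{fact.cs}, it suffices to find $y$ with $0\le y\le\theta$ and $y_i+y_j\ge w_{ij}$ on all edges, with equality on the forest.

Form a digraph $D$ on $N$ as follows. Each edge $(i,j)\in E$, with $i\in U$ and $j\in V$, gives an arc $i\to j$ of length $-w_{ij}$. If the edge is in the forest, it also gives an arc $j\to i$ of length $w_{ij}$. Extend $D$ to $D_0$ by adding a vertex $0$ and the arcs
\[
\ell(0\to i)=\theta_i,\ \ \ell(i\to 0)=0\quad (i\in U),\qquad
\ell(0\to j)=0,\ \ \ell(j\to 0)=\theta_j\quad (j\in V),
\]
omitting those of infinite length. Under the substitution $\pi_0=0$, $\pi_i=y_i$ on $U$ and $\pi_j=-y_j$ on $V$, the required conditions are exactly those of Fact \ref{fact.potential}. So we must show that $D_0$ has no negative cycle.

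To {\em push} along a simple path or cycle of $D$ means to increase $x$ by 1 for each of its arcs from $U$ to $V$, and to decrease $x$ by 1 for each of its arcs from $V$ to $U$. This keeps $x$ non-negative and changes its weight by minus the length. Pushing along a cycle preserves all loads, so $D$ has no negative cycle, by optimality of $x$. A path in the forest can be traversed in $D$ in both directions, with opposite lengths. It follows that such a path is a shortest path of $D$ between its ends.

{\bf 3). Cycles through $0$.} A simple cycle through $0$ consists of an arc $0\to a$, a simple path $P$ from $a$ to $z$ in $D$, and an arc $z\to0$. If $a=z$, its length is $\theta_a\ge0$. Otherwise its length is
\[ \ell(P)+\sum_{i\in J}\theta_i,\qquad\text{where } J=(\{a\}\cap U)\cup(\{z\}\cap V). \]
Pushing along $P$ raises the load by 1 at the vertices of $J$, and raises no other load.

We may assume that $P$ meets at most one branch at $a$ and at most one branch at $z$. Indeed, if $a$ and $z$ are in the same tree, replace $P$ by the forest path. If not, let $a'$ be the last vertex of $P$ in the tree of $a$, and let $z'$ be the first vertex after $a'$ in the tree of $z$. Replace the portions from $a$ to $a'$ and from $z'$ to $z$ by forest paths. In both cases the new path is simple and is no longer than the old one.

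Let $J'$ be the set of saturated vertices of $J$. For $i\in J'$, the value $\theta_i$ is finite, since it is the length of an arc, and so $\deg(i)\ge2$. At least $\deg(i)-1$ branches at $i$ avoid $P$. By (\ref{eq.branch}), one of them, say $T_i$, has $r(T_i)\le\theta_i$. If $J'=\{a,z\}$, then $T_a$ and $T_z$ lie in different components of the forest once the edges of $P$ are deleted. Hence they are disjoint and no forest edge meets both.

Now push along $P$, and set $x$ to zero on all edges meeting the chosen branches. Each $i\in J'$ loses at least one unit of load, on its edge to $T_i$, and each $i\in J\setminus J'$ had a unit to spare. The result is therefore a $b$-matching on the sub-coalition $N\setminus\bigcup_{i\in J'}T_i$. The core condition for this sub-coalition gives
\[ p(N)-\ell(P)-\sum_{i\in J'}\omega(T_i)\ \le\ p(N)-\sum_{i\in J'}p(T_i). \]
Hence $-\ell(P)\le\sum_{i\in J'}r(T_i)\le\sum_{i\in J}\theta_i$, and the cycle has non-negative length.
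\end{proof}

\begin{example}
\label{ex.star}
Let $d\ge1$ and $d\le\beta\le d(d+2)$ be integers. Take a star with unit weights whose center has capacity $\beta$. Give it $d+1$ leaves, with capacities from $\{1,\dots,d+1\}$ adding up to $\beta+1$. No capacity exceeds $\beta$, and the worth of the game is $\beta$. No leaf is essential, so the only dual imputation pays $\beta$ to the center.

Now pay $d$ to the center and $b_j-1$ to each leaf $j$; the total is $\beta$. A sub-coalition consisting of the center and a set $S$ of at most $d$ leaves receives $d+b(S)-|S|\ge b(S)$, which is at least its worth. Sub-coalitions without the center have worth zero. So this imputation is in the core, and its largest profit is $d$. Hence $\DUAL/\OPT\ge\beta/d$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm.ratio}]
Let $k=\lfloor\sqrt{B+1}\rfloor$, let $p$ attain $\OPT$, and take $y$ from Lemma \ref{lem.high}. If $\deg(i)\le k$, then $b_iy_i\le(k+1)\cdot\OPT$ by Lemma \ref{lem.low}. If $\deg(i)\ge k+1$, then $b_iy_i\le(B/k)\cdot\OPT$ by Lemma \ref{lem.high}. This proves the upper bound.

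Since $k\le B\le k(k+2)$, Example \ref{ex.star} with $(d,\beta)=(k,B)$ has ratio at least $B/k$. If $k\ge2$, the choice $(d,\beta)=(k-1,k^2-1)$ has capacities at most $B$ and ratio at least $k+1$. If $k=1$, then $B=2$ and $B/k=k+1$. So one of these stars attains $\rho(B)$.
\end{proof}

\section{Can an Efficient Algorithm Beat the Dual?}
\label{sec.hard}

We reduce from the NP-complete problem {\sc Set Cover} \cite[SP5]{GJ79}. An instance has $q\ge1$ elements, $m$ sets which together contain all the elements, and an integer $k$ with $1\le k<m$. In this section, $k$ denotes this integer and a {\em cover} means a choice of exactly $k$ of the sets that together contain all the elements.

\begin{theorem}
\label{thm.hard}
Fix $\epsilon\in(0,1)$. From an instance of {\sc Set Cover}, one can construct in polynomial time a bipartite $b$-matching game with $n$ agents, a special agent $c$, and largest capacity $B=d(d+1)$, where $d$ is an integer with $n^{1-\epsilon}<d+1\le n$, such that:
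\begin{enumerate}
\item If there is no cover, then paying 1 to every agent is a core imputation.
\item If there is a cover, then every core imputation pays $\rho(B)=d+1$ to $c$.
\end{enumerate}
The weights have numerators and a common denominator that are polynomial in $n$.

Consequently, unless P $=$ NP, no polynomial time algorithm achieves a ratio strictly smaller than $\rho(B)$ on all bipartite $b$-matching games, where $B\ge2$ denotes the largest capacity in the input. Nor does any achieve ratio $n^{1-\epsilon}$.
\end{theorem}

\subsection{The Construction}

Let $L=2q+4$. The {\em gadget} $H$ has the following vertices:
\begin{itemize}
\item in $U$, a {\em set vertex} of capacity $L$ for each of the $m$ sets;
\item in $V$, an {\em element vertex} of capacity 2 for each element, a vertex $f$ of capacity $kL-2q-1$, and a vertex $h$ of capacity $(m-k)L+1$.
\end{itemize}
Each set vertex is adjacent to its elements, to $f$ and to $h$. Edge $(i,j)$ of $H$ has weight $1/b_i+1/b_j$. The capacities are positive and add up to $mL$ on each side. We write $|H|=m+q+2$ for the number of vertices.

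Let $d=\max\{mL,\ (|H|+2)^{\lceil1/\epsilon\rceil}\}$, $g=1/d$ and $B=d(d+1)$. Every gadget vertex $i$ then satisfies $1/b_i\ge g$. We also use a parameter $\eta\in[0,g)$, which will be zero except in Corollary \ref{cor.other}. The game is made up of the following {\em blocks}:
\begin{itemize}
\item a star $\Sigma$, with center $c\in U$ of capacity $B$, $d$ leaves of capacity $d+1$, and edges of weight $g$;
\item an {\em outlet} $o\in V$ of capacity 2 together with a vertex $o'\in U$ of capacity 1, joined by an edge of weight 2;
\item $d+1$ disjoint copies of $H$, each of which is a block.
\end{itemize}
To connect the blocks, join $c$ to the vertex $h$ of every copy by an edge of weight $1/b_h-\eta$, and join every set vertex of every copy to $o$ by an edge of weight $1/L+g$.

Let $\Gamma$ be the set of all gadget vertices. Given a $b$-matching $x$, let $\lambda$, $\mu$ and $\tau$ be its total multiplicities on the edges from $c$ to the leaves, from $c$ to $\Gamma$, and from $\Gamma$ to $o$, respectively. The weights are chosen so that
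\begin{equation}
\label{eq.weight}
w(x)=\sum_{i\in\Gamma}\frac{x(i)}{b_i}+g\,(\lambda+\tau)+2x_{o'o}-\eta\mu .
\end{equation}

\begin{lemma}
\label{lem.blocks}
The game has worth $n$, and every core imputation pays each block a total equal to its number of vertices. If $\eta>0$, all vertices of $\Sigma$ are essential.
\end{lemma}

\begin{proof}
The gadget has a $b$-matching that saturates all its vertices. To obtain it, match each element twice to some set containing it. This puts load at most $2q<L$ on each set vertex, and the remaining $mL-2q=b_f+b_h$ units can be matched to $f$ and $h$. This $b$-matching has weight $|H|$. The star has worth $gB=d+1$ and the pair $\{o,o'\}$ has worth 2. So each block is worth at least its number of vertices.

Define $y_c=g-\eta$, $y_v=\eta$ on the leaves, $y_o=0$, $y_{o'}=2$, $y_i=1/b_i+g$ on $\Gamma\cap U$, and $y_j=1/b_j-g$ on $\Gamma\cap V$. Then $y\ge0$, and every constraint of LP (\ref{eq.dual}) for an edge holds with equality. The two sides of a gadget have the same total capacity, so each block contributes its number of vertices to the objective. Hence $y$ is optimal and the worth is $n$. The claim about core imputations follows because the blocks partition $N$. The last claim follows from Fact \ref{fact.cs}.
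\end{proof}

\subsection{The Core of the Constructed Game}

\begin{lemma}
\label{lem.no}
If there is no cover, then paying 1 to every agent is a core imputation.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.blocks}, this is an imputation. Let $x$ be any $b$-matching and let $S$ be the set of vertices of positive load. It suffices to show $w(x)\le|S|$. By (\ref{eq.weight}),
\[ |S|-w(x)\ \ge\ \sigma_1+\sigma_2+\sigma_3-g\tau, \]
where
\[
\sigma_1=\sum_{i\in S\cap\Gamma}\Big(1-\frac{x(i)}{b_i}\Big),\qquad
\sigma_2=|S\cap\Sigma|-g\lambda,\qquad
\sigma_3=|S\cap\{o,o'\}|-2x_{o'o}.
\]
Clearly $\sigma_1,\sigma_3\ge0$. If $c\notin S$, then $\sigma_2=0$. If $S$ contains $c$ and $l$ leaves, then $\lambda\le l(d+1)$, and so
\begin{equation}
\label{eq.sigma}
\sigma_2\ \ge\ 1-l/d\ \ge\ 0 .
\end{equation}
Since $\tau\le b_o=2$ and there is nothing to prove for $\tau=0$, three cases remain.

{\bf 1).} $\tau=2$. Then $o\in S$ and $x_{o'o}=0$, so $\sigma_3=1\ge2g$.

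{\bf 2).} $\tau=1$ and $\mu\ge1$. Then $c\in S$. If $l<d$, then $\sigma_2\ge g$ by (\ref{eq.sigma}). If $l=d$, then $\lambda\le B-1$ gives $\sigma_2\ge d+1-g(B-1)=g$.

{\bf 3).} $\tau=1$ and $\mu=0$. Consider the copy of $H$ that is matched to $o$. If it has a vertex $i\in S$ that is not saturated, then $\sigma_1\ge1/b_i\ge g$ and we are done. So suppose all its vertices in $S$ are saturated. Let them include $k'$ set vertices and $q'$ element vertices, and let $\chi_f,\chi_h\in\{0,1\}$ indicate whether they include $f$ and $h$. Comparing the loads on the two sides gives
\[ k'L\ =\ 1+2q'+\chi_f\,(kL-2q-1)+\chi_h\,((m-k)L+1). \]
As $L$ is even, exactly one of $\chi_f,\chi_h$ equals 1. If it is $\chi_h$, then $L$ divides $2q'+2$, which is impossible since $0<2q'+2<L$. If it is $\chi_f$, then $(k-k')L=2(q-q')$, and $0\le2(q-q')<L$ forces $q'=q$ and $k'=k$. Every element is then matched to one of these $k$ set vertices, so they form a cover, a contradiction.
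\end{proof}

\begin{lemma}
\label{lem.yes}
If there is a cover, then every core imputation pays each leaf of $\Sigma$ at most $(d+1)\eta$.
\end{lemma}

\begin{proof}
Split each copy of $H$ into two parts. The part $H^+$ has the $k$ set vertices of the cover, all element vertices, and $f$. The part $H^-$ has the other set vertices and $h$. Let $p$ be a core imputation.

Within $H^+$, match each element twice to a set of the cover that contains it. The set vertices have $kL-2q=b_f+1$ units left; match one to $o$ and the rest to $f$. Also match $o'$ to $o$. This saturates $H^+$, so by (\ref{eq.weight}) the sub-coalition $H^+\cup\{o,o'\}$ is worth at least $|H^+|+g+2$. By Lemma \ref{lem.blocks}, $p(\{o,o'\})=2$ and $p(H)=|H|$. Therefore, in every copy,
\begin{equation}
\label{eq.cheap}
p(H^-)\ \le\ |H^-|-g .
\end{equation}

Now fix a leaf $v$, and let $S$ consist of $\Sigma\setminus\{v\}$ and all $d+1$ parts $H^-$. Match each of the other leaves $d+1$ times to $c$. In each copy, match every set vertex of $H^-$ to $h$ with multiplicity $L$, and match $h$ once to $c$. This saturates every $H^-$ and puts load $(d-1)(d+1)+(d+1)=B$ on $c$. By (\ref{eq.weight}) and $(d-1)g=1-g$,
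\[ \worth(S)\ \ge\ (d+1)\,(|H^-|+1-g-\eta). \]
On the other hand, $p(\Sigma)=d+1$ and (\ref{eq.cheap}) give
\[ p(S)\ \le\ (d+1)\,(|H^-|+1-g)-p_v . \]
Since $p(S)\ge\worth(S)$, we get $p_v\le(d+1)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hard}]
Take $\eta=0$. Statement 1 is Lemma \ref{lem.no}. If there is a cover, the leaves get nothing by Lemma \ref{lem.yes}, so $p_c=p(\Sigma)=d+1=\rho(B)$. This is statement 2.

The number of agents is $n=(d+1)(|H|+1)+2\le(d+1)(|H|+2)\le(d+1)^{1+\epsilon}$, so $n^{1-\epsilon}<d+1\le n$. The weights are at most 2 and have common denominator $dLb_fb_h$.

Finally, suppose an algorithm achieves a ratio smaller than $d+1$ on these games. If there is no cover, then $\OPT=1$ and the algorithm pays $c$ less than $d+1$. If there is a cover, it pays $c$ exactly $d+1$. So its output decides {\sc Set Cover}.
\end{proof}

\begin{remark}
Values of $B$ that are not of the form $d(d+1)$ cost at most an additive 1. If $d(d+1)\le B'<(d+1)(d+2)$, add to the game a disjoint edge of weight $2/B'$ whose ends have capacity $B'$. The gap remains $d+1$, while $\rho(B')\le d+2$.
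\end{remark}

\begin{corollary}
\label{cor.other}
For the bipartite $b$-matching game:
\begin{enumerate}
\item For every fixed positive integer $a$, it is NP-hard to find a core imputation whose smallest profit to an essential agent is at least $2^{-n^a}$ times the best possible.
\item It is co-NP-hard to decide whether some core imputation has spread zero. Hence, unless P $=$ NP, the minimum spread cannot be approximated within any factor in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eta=2^{-n^a}/(2d+2)$; note that $n$ does not depend on $\eta$. By Lemma \ref{lem.blocks}, $c$ and the leaves are essential. If there is no cover, the imputation of Lemma \ref{lem.no} has smallest profit 1 and spread zero. If there is a cover, then by Lemma \ref{lem.yes} every core imputation pays each leaf at most $\frac12\cdot2^{-n^a}$. It then pays $c$ more than 1, so its spread is positive.
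\end{proof}

\section{The Max-Flow Game with Capacities 1 and 2}
\label{sec.flow}

In the max-flow game, small capacities give the dual no guarantee beyond the trivial one.

\begin{example}
Take an $s$--$t$ path of $n$ edges, one of capacity 1 and the others of capacity 2. Only the unit edge is essential, so the dual pays it the whole worth of 1. Paying $1/n$ to every edge is a core imputation. Hence $\DUAL/\OPT=n$.
\end{example}

The next theorem shows that no efficient algorithm does much better.

\begin{theorem}
\label{thm.flow}
For max-flow games on acyclic networks with capacities in $\{1,2\}$:
\begin{enumerate}
\item For every fixed $\epsilon\in(0,1)$, it is NP-hard to achieve ratio $n^{1-\epsilon}$.
\item It is co-NP-hard to decide whether some core imputation has spread zero. Hence, unless P $=$ NP, the minimum spread cannot be approximated within any factor in polynomial time.
\end{enumerate}
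\end{theorem}

\subsection{The Construction}

We first simulate an edge of large even capacity by small edges.

\begin{definition}
For $r\ge2$, a {\em cable of width $2r$} from node $v$ to node $v'$ has new nodes $\alpha_i,\beta_i$ for $i\in\mathbb Z_r$. It has {\em thick} edges $(v,\alpha_i)$ and $(\beta_i,v')$ of capacity 2, and edges $(\alpha_i,\beta_i)$ and $(\alpha_i,\beta_{i+1})$ of capacity 1. A cable of width 2 is a path of two thick edges.
\end{definition}

A cable of width $W$ has $W$ thick edges and can carry any flow value up to $W$. Under a given flow, we call it {\em empty} if it carries 0, {\em full} if it carries $W$, and {\em partial} otherwise.

\begin{lemma}
\label{lem.cable}
An integral flow of value $\phi$ through a cable uses at least $\phi$ thick edges. If the cable is partial, it uses at least $\phi+1$.
\end{lemma}

\begin{proof}
This is clear for width 2. For larger widths, the unit edges form an undirected cycle whose vertices correspond to the thick edges. The flow uses $\phi$ edges of this cycle, together with the thick edges at all their ends. A non-empty proper subset of the edges of a cycle is a union of paths, and so touches more vertices than it has edges.
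\end{proof}

We reduce from {\sc Positive 1-in-3 SAT}, which is NP-complete \cite[LO4]{GJ79}. An instance has $m$ clauses, each a set of three variables. A {\em solution} is a set of variables containing exactly one variable of each clause. By listing every clause twice, we may assume that $m$ is even and that each variable $v$ occurs in a positive even number $m_v$ of clauses.

The network has nodes $s,t,a,u_1,u_2,z_1,z_2$, a node for each variable and a node for each clause. With $j$ ranging over $\{1,2\}$, it contains:
\begin{itemize}
\item {\em source cables} from $s$ to each variable $v$, of width $m_v$, and from $s$ to $u_j$, of width 2;
\item {\em sink cables} from $z_j$ to $t$, of width $jm+2$;
\item a unit edge from each variable to each clause containing it, and an edge of capacity $j$ from each clause to $z_j$;
\item unit edges $(u_j,z_j)$, $(u_j,t)$ and $(a,z_j)$, and a special unit edge $e^*=(s,a)$.
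\end{itemize}
The edges entering $z_j$ have total capacity $jm+2$, which is the width of its sink cable. The edges leaving $s$ have total capacity $F:=3m+5$. They can all be saturated: saturate the edges leaving the variables, the clauses, $u_1$ and $u_2$, and send the unit on $e^*$ to $z_1$. So the worth of the game is $F$, and every edge leaving $s$ is essential.

Let $\hat p$ pay $1/2$ to each thick edge of each cable and to the two edges $(u_j,t)$, and nothing to the other edges. The source cables have total width $3m+4$, and so do the sink cables. Hence $\hat p$ distributes $(6m+10)/2=F$ and is an imputation.

\subsection{The Core of the Constructed Game}

\begin{lemma}
\label{lem.flow-no}
If there is no solution, then $\hat p$ is in the core.
\end{lemma}

\begin{proof}
Let $S$ be a sub-coalition, and take an integral maximum flow on $S$. Let $\phi$ be its value, let $\xi\in\{0,1\}$ be the flow on $e^*$, and let $\nu$ be the number of partial cables. The source cables carry $\phi-\xi$ in total. The sink cables and the edges $(u_j,t)$ carry $\phi$ in total. By Lemma \ref{lem.cable},
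\[ \hat p(S)\ \ge\ \frac{(\phi-\xi)+\phi+\nu}{2}\ =\ \worth(S)+\frac{\nu-\xi}{2}. \]
So the core condition can fail only if $\xi=1$ and no cable is partial. Assume this is so.

The unit on $e^*$ continues to one node $z_j$. The sink cable of $z_j$ is then full, so every clause sends $j$ units to $z_j$. The other sink cable receives nothing from $a$, so it is not full, and is therefore empty. Hence every clause receives exactly $j$ units. A variable with a full cable sends one unit to each of its clauses, and a variable with an empty cable sends nothing. If $j=1$, the variables with full cables form a solution. If $j=2$, those with empty cables do. Both contradict the hypothesis.
\end{proof}

\begin{lemma}
\label{lem.flow-yes}
If there is a solution, then every core imputation pays $e^*$ at least 1.
\end{lemma}

\begin{proof}
Let $X_1$ be a solution and let $X_2$ be the set of remaining variables, so that every clause has exactly $j$ variables in $X_j$. For $j=1,2$, define a flow as follows. Fill the cables of the variables in $X_j$ and route these $jm$ units through the clauses to $z_j$. Fill the cable of $u_j$, sending one unit on to $z_j$ and one to $t$. Send one unit along $s,a,z_j$. The $jm+2$ units arriving at $z_j$ fill its sink cable. This flow has value $jm+3$; let $S_j$ be the set of edges it uses.

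The only edge common to $S_1$ and $S_2$ is $e^*$. So every core imputation $p$ satisfies
\[ F+p_{e^*}\ \ge\ p(S_1)+p(S_2)\ \ge\ (m+3)+(2m+3)\ =\ F+1. \qedhere \]
\end{proof}

\begin{lemma}
\label{lem.subdivide}
In a max-flow game, replace each edge by a path of one or more edges of the same capacity. An imputation of the new game is in its core if and only if adding up the profits along each path gives a core imputation of the old game.
\end{lemma}

\begin{proof}
The worth of a new sub-coalition is that of the set of old edges whose paths it contains entirely. Since profits are non-negative, only unions of entire paths need to be checked.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.flow}]
{\bf 1).} Let the network have $n_0$ edges and put $R=n_0^{\lceil1/\epsilon\rceil}$. Replace each edge paid by $\hat p$ by a path of $R$ edges; note that $e^*$ is left alone. The new game has $n\le Rn_0\le R^{1+\epsilon}$ agents, so $n^{1-\epsilon}\le R$.

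If there is no solution, divide $\hat p$ evenly along each path. By Lemmas \ref{lem.flow-no} and \ref{lem.subdivide}, $\OPT\le1/(2R)$, so an algorithm achieving ratio $n^{1-\epsilon}$ pays $e^*$ at most $1/2$. If there is a solution, it pays $e^*$ at least 1, by Lemmas \ref{lem.flow-yes} and \ref{lem.subdivide}.

{\bf 2).} Return to the original network, and let $E'$ be its set of essential edges. We can find $E'$, and a minimum cut through each of its edges, in polynomial time. Indeed, lowering the capacity of $e$ by $1/2$ lowers the maximum flow exactly when $e\in E'$. In that case, by integrality, a minimum cut of the modified network contains $e$ and is a minimum cut of the original.

Let $\bar p$ be the average of the $|E'|$ dual imputations given by these cuts, and put $p^*=(\hat p+\bar p)/2$. Then $p^*$ is a positive multiple of $1/(4|E'|)$ on each edge of $E'$. Also $e^*\in E'$ and $p^*_{e^*}\le1/2$. Finally $p^*(E')>F/2$, because $\bar p(E')=F$ and $\hat p$ pays the thick edges leaving $s$.

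Replace each $e\in E'$ by a path of $4|E'|\cdot p^*_e$ edges. The edges of these paths are exactly the essential edges of the new network. If there is no solution, then $p^*$ is in the core of the old game, and dividing it evenly along each path gives a core imputation of spread zero.

Conversely, suppose there is a solution and the new game has a core imputation of spread zero. Adding it up along the paths gives a core imputation of the old game that equals $\kappa p^*$ on $E'$, for some number $\kappa$. Lemma \ref{lem.flow-yes} forces $\kappa\ge2$. Then $E'$ receives more than $F$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec.discussion}

Vazirani \cite{Vaz23} asked what lies behind the core imputations that do not come from the dual. For the $b$-matching game, Lemma \ref{lem.high} ties each of them to an optimal dual solution. Theorem \ref{thm.hard} shows that they can be fairer than every dual imputation by the largest possible factor, and still be out of reach of efficient algorithms, unless P $=$ NP.

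Our reduction needs $B$ to grow with the instance. For fixed $B$, can the ratio $\rho(B)$ be beaten by an algorithm whose running time is a polynomial of degree depending on $B$? Even for growing $B$, our upper and lower bounds may differ by up to 1 when $B$ is not of the form $d(d+1)$.

For the max-flow game, we have not determined how well the max-min value over the core can be approximated. Finally, all our lower bounds require the output to lie exactly in the core. It would be interesting to know the trade-off between fairness and a small violation of the core constraints.

\end{document}
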